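# An Optimality Boundary for Index Policies in Demand Response With Identical Loads

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Taylor and Mathieu dispatch two-state loads by ranking them with a restless bandit index. Their policy is a heuristic. We ask when any policy can improve on it if the loads are identical, in which case it is greedy. Let $\gamma$ and $\psi$ be the probabilities that an available and an unavailable load are available after dispatch, and let $\beta$ be the probability that an available load remains so at rest. We assume that availability is positively correlated in time, and that dispatching a load in steady state does not raise its expected availability.**

**If $\gamma-\psi\le\beta$, we prove that the greedy policy is exactly optimal for every population size, discount factor, and sequence of budgets. If $\gamma-\psi>\beta$ and $\gamma<1$, then once the load dynamics are sufficiently slowed, we construct populations in which its loss grows linearly with their size. These have a constant budget and a discount factor near one.**

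**For loads that never recover, we also locate the transition without slowing. As $\beta\to1$, it occurs at $\gamma-\beta\sim\prod_{j\ge2}(1-\beta^j)$, which is exponentially small in $1/(1-\beta)$.**

## I. INTRODUCTION

A load manager often learns whether a load can curtail only by asking it to, and the request itself changes the load's future availability. Taylor and Mathieu [1] modeled this as a restless bandit [2] with hidden binary states and action-dependent transitions. They derived the index in closed form and noted that it orders identical loads by their probability of being available. They also suggested using it as a ranking when the number of dispatched loads is not fixed. They did not bound its distance from optimality. How far can the ranking be trusted?

The closest results concern multichannel access, where transitions do not depend on the action. For identical, positively correlated channels, the greedy policy is optimal with one play [3] or several [4], and it coincides with Whittle's policy [5]. Restricted sensing errors are treated in [6]. With action-dependent transitions, optimality is known for models in which a served arm drops to the bottom of the ranking [7], [8]. These proofs rely on a served arm moving to one end of an ordered list, whereas in [1] it can reenter in the middle. Threshold policies for a related model are studied in [9]. Whittle's policy is known to fail on large populations of suitably designed multistate arms [10], [11], but those examples do not locate a boundary within the two-state model.

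We find such a boundary for identical loads under assumption (3) below, which covers the models of [1] and [4]. Our contributions are:

- a proof that the ranking is exactly optimal when $\gamma-\psi\le\beta$, for arbitrary time-varying budgets (Theorem 1),
- counterexamples showing that, for $\gamma<1$, this condition is also necessary if optimality is to survive slowing of the dynamics (Theorem 2), and
- the asymptotically exact margin by which loads that never recover may violate the condition (Theorem 3).

For example, loads that never recover and have $\beta=0.9$ are ranked optimally when $\gamma=0.9$, but not when $\gamma=0.9001$. Thus the theorem of [4] can fail under a very slight dependence of the transitions on the action.

Section II states the model. Section III proves optimality, and Section IV gives the counterexamples and the margin. Sections V and VI discuss consequences and open cases.

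## II. LOAD MODELING

We use the model of [1] with $n$ independent loads that have unit capacity and common transition probabilities. An active load reveals its state. It is next available with probability $\gamma$ if it was available and $\psi$ if it was not. A passive load is unobserved, and the corresponding probabilities are $\beta$ and $\rho$. Let

$$\kappa=\beta-\rho,\qquad \delta=\gamma-\psi,\qquad \phi y=\rho+\kappa y,\qquad \chi=\frac{\rho}{1-\kappa}.$$

The belief $y_i(t)$ that load $i$ is available evolves as

$$y_i(t+1)=\begin{cases}\gamma & \text{if active, with probability } y_i(t),\\ \psi & \text{if active, with probability } 1-y_i(t),\\ \phi y_i(t)&\text{if passive.}\end{cases}\tag{1}$$

At time $t$ the manager activates a set $A(t)$ of exactly $m(t)\in\{0,\dots,n\}$ loads, where the *budgets* $m(t)$ are given. The objective is to maximize

$$J=\mathbb E\sum_{t=0}^\infty\alpha^t\sum_{i\in A(t)}y_i(t),\qquad 0\le\alpha<1.\tag{2}$$

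The problem in [1] has a constant budget. The *greedy* policy activates the loads with the largest beliefs. By symmetry, its value does not depend on how ties are broken.

We assume throughout that

$$\psi\le\gamma,\qquad 0<\kappa<1,\qquad \psi+\delta\chi\le\chi.\tag{3}$$

The last inequality says that dispatching a load at its passive steady state $\chi$ does not raise its expected availability. It is equivalent to $\psi(1-\beta)\le\rho(1-\gamma)$. It follows from the assumption $\gamma\le\chi$ of [1], and it holds with equality when $\psi=\rho$ and $\gamma=\beta$, as in [4]. We will use two consequences of (3): $\psi\le\chi\le\beta$, and $\psi\le\rho$ whenever $\gamma>\beta$.

*Definition 1:* Fix the transition probabilities. The greedy policy is *universally optimal* if it maximizes the expected total reward over every finite horizon, for all $n$, budgets, and initial beliefs. It has *linear loss* if, for every $\alpha$ close enough to one, there are $c>0$ and constant-budget instances with arbitrarily large $n$ in which it falls short of the optimum of (2) by at least $cn$.

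Since (2) is a nonnegative combination of finite horizon totals, universal optimality implies optimality for every $\alpha$.

*Remark 1 (Index policies):* Any strictly increasing index yields the greedy policy. This includes the index of [1]. Moreover, the proof of [1, Lemma 2] needs only the first two conditions in (3), and shows that activity at one belief and passivity at a larger one cannot both be optimal for the same subsidy. Our results therefore apply to Whittle's policy whenever the load is indexable.

## III. OPTIMALITY OF THE INDEX POLICY

We show by backward induction that it never hurts to replace an active load by a passive one with a larger belief.

### A. Value functions

Fix a horizon $T$. Let $V_T=0$ and

$$Q_t(y,A)=\sum_{i\in A}y_i+\mathbb E\,V_{t+1}(y'),\qquad V_t(y)=\max_{|A|=m(t)}Q_t(y,A),$$

where $y'$ is given by (1). We write $r$ for the beliefs of loads that are not displayed. A *section* of $V_t$ is the function obtained by fixing $r$.

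Each $V_t$ is symmetric. In each coordinate, $Q_t$ and $V_t$ are piecewise linear, convex, and nondecreasing, with slopes at most $S_t=\sum_{0\le j<T-t}\delta^j$. Indeed, by induction $Q_t$ is affine in an active coordinate with slope in $[1,1+\delta S_{t+1}]$, and convex in a passive one with slopes in $[0,\kappa S_{t+1}]$. With $S=S_0$, all slopes are at most $S$, and

$$(1-\delta)S\le1.\tag{4}$$

The *tangent* of a convex function $f$ at $w\in(0,1]$ will mean the supporting line $\ell$ whose slope is the left derivative. If $L$ is any supporting line at a point $w'\ge w$, then $L$ is at least as steep as $\ell$ and $L(w)\le\ell(w)$. Hence

$$L\le\ell\quad\text{on }[0,w].\tag{5}$$

*Definition 2:* The *exchange property* holds at time $t$ if, for every $y$ and every $A$ of size $m(t)$, replacing a load in $A$ by one outside $A$ with at least as large a belief does not decrease $Q_t(y,A)$.

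This property implies that greedy sets are optimal at time $t$.

*Lemma 1:* If the exchange property holds at all times from $s$ on, then $V_s$ is submodular. That is, its increments in one coordinate are nonincreasing in every other coordinate.

*Proof:* Suppose that $V_{s+1}$ is submodular. An active update can be written as $\psi+\delta\mathbf 1\{\xi_i<y_i\}$ with independent uniform $\xi_i$. Each coordinate's update is then nondecreasing in that coordinate, so each $Q_s(\cdot,A)$ is submodular.

Fix $r$ and a rectangle in the two remaining coordinates. Subdivide both sides by a common grid containing the four endpoints and the entries of $r$. Along the rising diagonal of a cell $[x,x']\times[z,z']$, one weak ordering of all the beliefs remains valid. Thus one set $A$ is greedy at both $(x,z)$ and $(x',z')$. Since $Q_s(\cdot,A)$ equals $V_s$ at these corners and is at most $V_s$ at the other two,

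$$V_s(x,z,r)+V_s(x',z',r)\le V_s(x,z',r)+V_s(x',z,r).$$

Summing over the cells proves the claim. ■

### B. Exchanging two loads

For $k\ge1$, let $\psi_k,\gamma_k,\rho_k,\beta_k$ be the images of $\psi,\gamma,\rho,\beta$ under $\phi^{k-1}$. We reduce the exchange property to the following inequality for two-variable sections $U$:

$$\begin{aligned}1-\kappa^k&+\rho_kU(\gamma_{k+1},\gamma)+(1-\rho_k)U(\gamma_{k+1},\psi)\\&-\beta_kU(\psi_{k+1},\gamma)-(1-\beta_k)U(\psi_{k+1},\psi)\ \ge\ 0.\end{aligned}\tag{6}$$

The factorization of a swap and the comparison with one unit of reward follow [4]. We use supporting lines in place of the multi-affine value function available there.

*Lemma 2:* Suppose that the exchange property holds at all times after $t$. Suppose also that (6) holds for all $k$ and all two-variable sections of $V_s$ with $t+2\le s\le T$. Then the exchange property holds at time $t$.

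*Proof:* We first prove the following claim by backward induction on $s>t$. If no entry of $r$ lies in the possibly empty interval $(\beta_k,\gamma_k)$, then $V_s(\gamma_k,\cdot,r)$ has a supporting line $L$ at $\beta_k$ such that

$$1+L(\rho_k)\ge V_s(\psi_k,\beta_k,r).\tag{7}$$

For $s=T$, take $L=0$. For $s<T$ there are two cases.

*1) At least $m(s)$ entries of $r$ exceed $\beta_k$.* These entries are also at least $\gamma_k$. The $m(s)$ largest entries of $r$ therefore form a greedy set at both $(\gamma_k,\beta_k,r)$ and $(\psi_k,\beta_k,r)$.

The updated vector $r'$ avoids $(\beta_{k+1},\gamma_{k+1})$. Indeed, this interval is nonempty only if $\gamma>\beta$. In that case $\gamma\ge\gamma_{k+1}$ and $\psi\le\chi\le\beta_{k+1}$, which handles the active loads, and monotonicity of $\phi$ handles the passive ones. Let $L'$ be the line given by the claim for $(s+1,k+1,r')$. The current reward plus $\mathbb E\,L'(\phi z)$ is the required line $L(z)$.

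*2) Fewer than $m(s)$ entries of $r$ exceed $\beta_k$.* Since $\psi_k\le\beta_k$, some greedy set $A$ at $(\psi_k,\beta_k,r)$ contains the second load. Write $Q(x,z)=Q_s((x,z,r),A)$. Let $A^+$ consist of the second load and the $m(s)-1$ largest entries of $(\gamma_k,r)$. The value of $A^+$ is affine in the second belief and supports $V_s(\gamma_k,\cdot,r)$ at one. Take $L$ to be the tangent at $\beta_k$. By (5) and the exchange property at time $s$,

$$L(\rho_k)\ge Q_s((\gamma_k,\rho_k,r),A^+)\ge Q(\gamma_k,\rho_k).$$

It remains to show that $1+Q(\gamma_k,\rho_k)\ge Q(\psi_k,\beta_k)$. If the first load is not in $A$, this is (6) for $V_{s+1}$, averaged over the updates of $r$. If it is in $A$, then $Q$ is symmetric, and by (4),

$$Q(\beta_k,\psi_k)-Q(\gamma_k,\rho_k)\le S\left[(\beta-\gamma)^++(\psi-\rho)^+\right]\le S(1-\gamma+\psi)\le1.$$

This proves the claim.

Now take two loads with beliefs $a>b$ at time $t$, exactly one of which is to be active. Condition on the next beliefs $r$ of the other loads. Each is either $\gamma$ or at most $\beta$, so the claim applies with $k=1$. Let $V=V_{t+1}(\cdot,\cdot,r)$. The gain from activating $a$ rather than $b$ is

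$$a-b+aV(\gamma,\phi b)+(1-a)V(\psi,\phi b)-bV(\gamma,\phi a)-(1-b)V(\psi,\phi a).$$

Replace $V(\gamma,\cdot)$ and $V(\psi,\cdot)$ by their tangents $\ell_\gamma$ and $\ell_\psi$ at $\phi a$. This gives the lower bound

$$(a-b)\left[1+\ell_\gamma(\rho)-\ell_\psi(\beta)\right].$$

We have $\ell_\gamma(\rho)\ge L(\rho)$ by (5), and $\ell_\psi(\beta)\le V(\psi,\beta)$. The bound is nonnegative by (7). ■

### C. A sufficient condition

The condition $\delta\le\beta$ enters only through the next lemma, which limits the cost of dispatching a load known to be unavailable.

*Lemma 3:* Suppose that $\delta\le\beta$, $\chi<1$, and the exchange property holds from time $s$ on. If $f$ is a one-variable section of $V_s$ and $\ell$ is its tangent at $w$, then

$$f(z)-\ell(z)\le\frac{1-z}{1-\chi},\qquad 0\le z\le w.$$

*Proof:* The difference is convex and vanishes at $w\le1$, so it suffices to treat $z=0$. By (5), it is enough to find a supporting line $L$ at one with $f(0)-L(0)\le1/(1-\chi)$. We use backward induction.

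If $s=T$ or $m(s)=n$, then $f$ is affine. If $m(s)=0$, then $f$ is a section of $V_{s+1}$ composed with $\phi$, and we use that section's tangent at $\beta$.

Otherwise, let $h$ be the $m(s)$-th largest entry of $r$. Let $L$ be the value of activating the displayed load and the $m(s)-1$ largest entries of $r$. Then $f(0)-L(0)$ is an average, over sections $U$ of $V_{s+1}$, of

$$h+hU(\rho,\gamma)+(1-h)U(\rho,\psi)-U(\psi,\phi h).$$

If $\ell'$ is the tangent of $U(\psi,\cdot)$ at $\beta$, this is at most

$$h\left[1+U(\rho,\gamma)-U(\psi,\beta)\right]+(1-h)\left[U(\psi,\rho)-\ell'(\rho)\right].$$

The second bracket is at most $1/(1-\chi)$ by induction. For the first, note that $(\rho-\psi)^++(\gamma-\beta)^+\le\rho$. This is clear if $\gamma\le\beta$. If $\gamma>\beta$, then $\psi\le\rho$ and the sum equals $\rho+\delta-\beta$. By (4), the first bracket is therefore at most

$$1+\rho S\le1+\frac{\rho}{1-\beta}=\frac1{1-\chi}.\qquad■$$

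*Lemma 4:* If $\delta\le\beta$ and the exchange property holds from time $s$ on, then every two-variable section $U$ of $V_s$ satisfies (6).

*Proof:* Let $\lambda=\kappa^k$. Then $\phi^kz=\lambda z+(1-\lambda)\chi$, $\rho_k=(1-\lambda)\chi$, and $\beta_k=\lambda+\rho_k$. Below, $o$ ranges over $\{\psi,\gamma\}$.

*1) $\gamma\le\chi$.* Define

$$u(z)=U(\gamma,z)-U(\psi,z),\qquad \tilde u(z)=U(\gamma_{k+1},z)-U(\psi_{k+1},z).$$

By symmetry of $U$, the left side of (6) equals

$$1-\lambda+\chi\left[\tilde u(\gamma)-\lambda u(\gamma_{k+1})\right]+(1-\chi)\left[\tilde u(\psi)-\lambda u(\psi_{k+1})\right].$$

Here $\gamma_{k+1}\ge\gamma$, $\psi_{k+1}\ge\psi$, and $\gamma_{k+1}-\psi_{k+1}=\lambda\delta$. Convexity gives $\tilde u(o)\ge\lambda u(o)$, and Lemma 1 gives $u(o)\ge u(\phi^ko)$. Both brackets are nonnegative.

*2) $\gamma>\chi$.* Let $\ell_o$ be the tangent of $U(\cdot,o)$ at $\gamma$, and let $B_o=U(\cdot,o)-\ell_o$. By convexity,

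$$\begin{aligned}U(\gamma_{k+1},o)&\ge\lambda U(\gamma,o)+(1-\lambda)\ell_o(\chi),\\ U(\psi_{k+1},o)&\le\lambda U(\psi,o)+(1-\lambda)U(\chi,o).\end{aligned}$$

Substituting these and using $U(\gamma,\psi)=U(\psi,\gamma)$, we bound the left side of (6) below by

$$(1-\lambda)\left[1-\rho_kB_\gamma(\chi)-(1-\beta_k)B_\psi(\chi)-\lambda(Z_1+Z_2)\right],\tag{8}$$

where

$$\begin{aligned}Z_1&=U(\chi,\gamma)-\chi U(\gamma,\gamma)-(1-\chi)U(\psi,\gamma),\\ Z_2&=\chi U(\gamma,\psi)+(1-\chi)U(\psi,\psi)-\ell_\psi(\chi).\end{aligned}$$

Let $\sigma$ be the slope of $\ell_\psi$, and let $\omega=\psi+\delta\chi$, so that $\omega\le\chi$ by (3). Convexity, Lemma 1, and $\chi<\gamma$ give

$$Z_1\le U(\chi,\gamma)-U(\omega,\gamma)\le U(\chi,\psi)-U(\omega,\psi)\le(\chi-\omega)\sigma.$$

Also, $Z_2=(1-\chi)B_\psi(\psi)-(\chi-\omega)\sigma$. Lemma 3 now yields $Z_1+Z_2\le1$ and $B_o(\chi)\le1$. Since $\rho_k+(1-\beta_k)+\lambda=1$, expression (8) is nonnegative. ■

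*Theorem 1:* For identical loads satisfying (3) and $\gamma-\psi\le\beta$, the greedy policy is universally optimal. In particular, the index policy of [1] is optimal for identical loads under the assumptions made there.

*Proof:* Lemmas 2 and 4 give the exchange property at every time by backward induction. The assumptions of [1] imply (3) and $\gamma-\psi\le\chi\le\beta$. ■

## IV. LIMITS OF OPTIMALITY

In this section we suppose that $\beta<\gamma<1$ unless a statement says otherwise. Then $\psi\le\rho$ and $\chi<1$.

### A. Deferring the best loads

Fix $q>\eta>0$ with $1-\eta>\chi$, and let $p_t=\phi^t(1-\eta)$, which decreases to $\chi$. Take a constant budget $m$ and $n=m+\lfloor qm\rfloor$ loads. Of these, $\lfloor\eta m\rfloor$ have initial belief one and the rest have belief $p_0$. The *deferring* policy activates only loads of belief $p_0$ at time zero, and is greedy afterward.

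At each time, the beliefs lie in a finite set that does not depend on $m$. Greedy selection is a continuous function of the numbers of loads at these beliefs. By induction and the law of large numbers, these numbers divided by $m$ converge in probability under either policy. Hence the expected reward at time $t$, divided by $m$, has a limit $R_t\in[0,1]$, and $J/m\to\sum_t\alpha^tR_t$. Let $F_t=1-R_t$ be the fraction of dispatches that fail, and define

$$\Delta_t=\left(R_t^{\rm greedy}-R_t^{\rm defer}\right)/\eta^2.$$

Linear loss follows if we can make $\sum_t\alpha^t\Delta_t$ negative for every $\alpha$ near one.

After time zero, loads that have just responded have the largest belief, $\gamma$, and are retained. Vacancies are filled by loads that have never been dispatched for as long as any remain, because loads resting after a failure have beliefs at most $\chi$. The initial stock of undispatched loads is $q$.

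The greedy policy has $R_0=p_0+\eta^2$ and $R_1=\gamma R_0+p_1F_0$. The deferring policy has $R_0=p_0$. Its $F_0=\eta$ vacancies are filled by the deferred loads, whose belief is $\beta=p_1+\kappa\eta$, so it has $R_1=\gamma R_0+p_1F_0+\kappa\eta^2$. For $t\ge2$, both policies satisfy

$$R_t=\gamma R_{t-1}+p_tF_{t-1}\qquad\text{if }F_0+\dots+F_{t-1}\le q.\tag{9}$$

Therefore, while both stocks last,

$$\Delta_0=1,\qquad\Delta_1=\gamma-p_1-\kappa,\qquad\Delta_t=(\gamma-p_t)\Delta_{t-1}\quad(t\ge2).\tag{10}$$

### B. The boundary

We first choose $q$ so that the stock runs out at time three. Define $D=(\delta-\kappa)/(1-\delta)$ and

$$H=1+D\kappa^2-(\beta+\kappa-\gamma)\left[1+D\kappa+(\gamma-\phi\beta)(1+D)\right].$$

*Lemma 5:* If $H<0$, the greedy policy has linear loss.

*Proof:* Let $q=(1-\gamma)\left(1+\tfrac12(\gamma-\phi\beta)\right)$. As $\eta\to0$, both policies have $F_0\to0$ and $F_1\to1-\gamma$. By (9),

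$$F_2=1-\gamma+(\gamma-p_2)F_1\to(1-\gamma)(1+\gamma-\phi\beta).$$

Thus $F_0+F_1<q<F_2$ for both policies when $\eta$ is small.

We claim that $F_t>q$ for all $t\ge2$, and that every load passive at such a time has belief at most $p_2$. This holds at $t=2$. Suppose it holds at $t$. Since $\psi$ is the smallest possible belief and $F_t>q$, every load passive at time $t+1$ has belief $\psi$. Every load other than those that just responded has belief at most $p_2$, so

$$F_{t+1}\ge1-\gamma+(\gamma-p_2)F_t>F_2>q,$$

where we used $F_t>F_1$. This proves the claim.

Let $M_t$ be the limiting sum of all beliefs divided by $m$. By (1),

$$M_{t+1}=\psi+\rho q+\kappa M_t+(\delta-\kappa)R_t.$$

Both policies have the same $M_0$, and the claim gives $R_t=M_t-q\psi$ for $t\ge3$. Hence

$$\Delta_t=\delta^{t-3}(\delta-\kappa)\left(\kappa^2\Delta_0+\kappa\Delta_1+\Delta_2\right),\qquad t\ge3.$$

Summing gives $\sum_{t\ge0}\Delta_t=\sum_{t=0}^2(1+D\kappa^{2-t})\Delta_t$. By (10), this tends to $H$ as $\eta\to0$. Fix $\eta$ so that the sum is negative. The series converges absolutely, so $\sum_t\alpha^t\Delta_t<0$ for all $\alpha$ near one. ■

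For instance, $(\psi,\rho,\beta,\gamma)=(0,0.05,0.9,0.99)$ gives $H=-0.684$.

For $0<\varepsilon\le1$, the *$\varepsilon$-slowed load* is obtained by multiplying the four switching probabilities $\psi,\rho,1-\gamma,1-\beta$ by $\varepsilon$. To first order, this describes more frequent dispatch. Slowing preserves $\chi$, assumption (3), and the sign of $\gamma-\psi-\beta$.

*Theorem 2:* Consider identical loads satisfying (3), with any $\gamma<1$. The greedy policy is universally optimal for the $\varepsilon$-slowed load for all $\varepsilon\in(0,1]$ if and only if

$$\gamma-\psi\le\beta.$$

If this inequality fails, the greedy policy has linear loss for all sufficiently small $\varepsilon$.

*Proof:* Sufficiency follows from Theorem 1. Suppose that $\delta>\beta$, so that $\gamma>\beta$. Slowing leaves $1+D=(1-\kappa)/(1-\delta)$ unchanged. It transforms the other quantities in $H$ as follows:

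$$\begin{aligned}\kappa&\mapsto1-\varepsilon(1-\kappa),\\ \beta+\kappa-\gamma&\mapsto1-\varepsilon(1-\kappa+\gamma-\beta),\\ \gamma-\phi\beta&\mapsto\varepsilon(1+\gamma-2\beta)+O(\varepsilon^2).\end{aligned}$$

The value of $H$ for the slowed load is therefore

$$\varepsilon\left[1-\kappa-(1-\beta)(1+D)\right]+O(\varepsilon^2)=\varepsilon\,\frac{(1-\kappa)(\beta-\delta)}{1-\delta}+O(\varepsilon^2).$$

This is negative for small $\varepsilon$, and Lemma 5 applies. ■

### C. Loads that do not recover

A fixed load may violate $\gamma-\psi\le\beta$ slightly and still be ranked optimally. We determine by how much when $\psi=\rho=0$, so that $\phi y=\beta y$. For $0\le v\le\gamma$, define

$$Y(v)=\sum_{k=0}^\infty\prod_{j=1}^k(\gamma-\beta^jv)=1+(\gamma-\beta v)Y(\beta v).\tag{11}$$

*Lemma 6:* If $\psi=\rho=0$ and $(2\beta-\gamma)Y(\beta)>1$, the greedy policy has linear loss.

*Proof:* Continue recursion (10) for all $t$. Its terms are bounded in magnitude by $2\gamma^{t-1}$, and their sum tends to $1-(2\beta-\gamma)Y(\beta)<0$ as $\eta\to0$. Fix a small $\eta$. The discounted sum is then negative for every $\alpha$ near one. Since $F_t\le1$, the recursion gives the true $\Delta_t$ for all $t\le q$. The true terms always satisfy $|\Delta_t|\le\eta^{-2}$. For each such $\alpha$, the true discounted sum is therefore negative once $q$ is large. ■

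*Lemma 7:* If $\psi=\rho=0$ and $\beta Y(\gamma)\le1$, the greedy policy is universally optimal.

*Proof:* Let $\Gamma=\{\beta^j\gamma:j\ge1\}$. We first check that

$$vY(v)\le1\quad\text{and}\quad\beta Y(\beta v)\le Y(v)\qquad\text{for }v\in\Gamma.\tag{12}$$

By (11), $\beta Y(\gamma)=\beta+(1-\beta)\beta\gamma Y(\beta\gamma)$, which gives the first inequality at $v=\beta\gamma$. It passes from $v$ to $\beta v$ because $vY(v)\ge v+(1-v)\beta vY(\beta v)$. The second follows from

$$Y(v)-\beta Y(\beta v)=1-\beta vY(\beta v)+(\gamma-\beta)Y(\beta v).$$

We may assume that $m(t)<n$ for all $t$. Adding a load of belief zero leaves the greedy value unchanged and cannot lower the optimum.

Suppose that the exchange property holds from time $s$ on. We claim that every function $K(z)=1+V_s(z,r)-V_s(0,r)$ satisfies

$$K(w)\le\left[1+(w-v)Y(v)\right]K(v),\qquad v\in\Gamma,\quad v\le w\le\gamma.\tag{13}$$

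With $w=\gamma$ and (12), this gives

$$K(\beta^k\gamma)\ge\beta^kK(\gamma),\tag{14}$$

which is (6) when $\psi=\rho=0$. Lemma 2 then completes the proof by backward induction.

Inequality (13) is clear for $s=T$. Assume it for $s+1$, and note that it is preserved by averaging. If $m(s)>0$, let $h$ be the $m(s)$-th largest entry of $r$. If $m(s)=0$ or $h\ge w$, the displayed load can be left passive at all beliefs up to $w$. On that range, $K(z)$ is an average of functions $K'(\beta z)$ formed from $V_{s+1}$, and (13) follows from the second inequality in (12).

Now let $h<w$. Let $U$ be $V_{s+1}$ as a function of the displayed load and the load at $h$, averaged over the updates of all the others. Define

$$K_0(z)=1+U(z,0)-U(0,0),\qquad K_1(z)=1+U(z,\gamma)-U(0,\gamma),$$

and let $G=K_0(\gamma)$ and $Y=Y(v)$. Lemma 1 gives $K_1\le K_0$. The induction hypothesis and (11) give

$$G\le YK_0(\beta v).\tag{15}$$

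Above $h$ the displayed load is active, and $K$ has slope

$$1+U(\gamma,\beta h)-U(0,\beta h)=G-K_0(\beta h)+K_1(\beta h).$$

Consequently,

$$K(z)=\begin{cases}hK_1(\beta z)+(1-h)K_0(\beta z),&z\le h,\\(z-h)G+zK_1(\beta h)+(1-z)K_0(\beta h),&z\ge h.\end{cases}$$

*1) $v\le h$.* Let $k_0=K_0(\beta v)$ and $e=k_0-K_1(\beta v)\ge0$, so that $K(v)=k_0-he$. By induction and (12), $K_i(\beta h)\le[1+(h-v)Y]K_i(\beta v)$ for $i=0,1$. Together with (15), this gives

$$K(w)\le(w-h)Yk_0+\left[1+(h-v)Y\right](k_0-we).$$

Subtracting, we obtain

$$\left[1+(w-v)Y\right]K(v)-K(w)\ge e(w-h)(1-vY)\ge0.$$

*2) $h<v$.* Let $e=K_0(\beta h)-K_1(\beta h)\ge0$. By (14) at time $s+1$, the chord of $K_0$ over $[\beta\gamma,\gamma]$ has slope at most $G/\gamma$. Convexity and $\beta<\gamma$ then give $K_0(\beta v)-K_0(\beta h)\le(v-h)G$. Hence

$$K(v)=(v-h)G+K_0(\beta h)-ve\ge K_0(\beta v)-ve.$$

By (12) and (15), $YK(v)\ge G-e$. Since $G-e$ is the slope of $K$ on $[v,w]$, (13) follows. ■

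The conditions of Lemmas 6 and 7 agree asymptotically. Define

$$\mu(\beta)=\prod_{j=2}^\infty(1-\beta^j).$$

*Theorem 3:* There are absolute constants $C$ and $\beta_0<1$ such that the following hold for identical loads with $\psi=\rho=0$, $\beta_0\le\beta<1$, and $0\le\gamma<1$.

1) If $\gamma-\beta\le[1-C(1-\beta)]\mu(\beta)$, the greedy policy is universally optimal.
2) If $\gamma-\beta\ge[1+C(1-\beta)]\mu(\beta)$, it has linear loss.

Moreover, $(1-\beta)\log\mu(\beta)\to-\pi^2/6$ as $\beta\to1$.

*Proof:* Let $\zeta=1-\beta$ and $g=\gamma-\beta$. By Theorem 1, we may assume that $0<g<\zeta$. Let $P_k=\prod_{j=1}^k(1-\beta^j)$, so that $P_k\le k!\,\zeta^k$. Telescoping gives

$$\beta\sum_{k\ge0}\beta^kP_k=\sum_{k\ge0}(P_k-P_{k+1})=1-\zeta\mu.\tag{16}$$

Suppose that $g\le\mu$. Since $\mu\le6\zeta^2$, we have $1-\gamma\ge\zeta/2$ for small $\zeta$. On $[\beta,\gamma]$, the derivative of $x\mapsto\sum_kx^kP_k$ is at most

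$$P_1+2P_2+3P_3+\frac{P_4}{(1-\gamma)^2}=\zeta+O(\zeta^2).$$

Since $Y(\gamma)=\sum_k\gamma^kP_k$, we obtain $\beta Y(\gamma)\le1-\zeta\mu+g(\zeta+O(\zeta^2))$. Lemma 7 gives the first statement.

Next, write $Y(\beta)=\sum_k\prod_{j=1}^k[g+\beta(1-\beta^j)]$. Every term is nondecreasing in $g$. Keeping only the increases in the terms $k=1,2$ and using (16), we find

$$(2\beta-\gamma)Y(\beta)\ge1-\zeta\mu+g\left[(\beta-g)\left(1+g+\beta(2-\beta-\beta^2)\right)-\frac1\beta\right].\tag{17}$$

The bracket is $\zeta+O(\zeta^2)$, uniformly for $0<g<\zeta$. Lemma 6 gives the second statement.

The final limit is classical. It follows by dominated convergence from $-\log(\zeta\mu)=\sum_{j\ge1}\beta^j/[j(1-\beta^j)]$. ■

*Remark 2 (A numerical instance):* For $\beta=0.9$, we have $\zeta\mu<1.3\times10^{-6}$. For $\gamma=0.9001$, the bracket in (17) exceeds $0.023$. The right side then exceeds one, so the greedy policy has linear loss.

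## V. DISCUSSION

### A. Unknown budgets

The greedy policy never uses future budgets. Under Theorem 1, it therefore does as well as a manager who knows the entire budget sequence in advance, provided that sequence is independent of the loads. For identical loads and varying budgets, this justifies the broader use of the ranking proposed in [1, Section IV-A].

### B. Size of the loss

The construction in Section IV-A changes a small fraction of the decisions at one time stage. It shows that the loss per load need not vanish in large aggregations. The constant in the linear loss may be very small, and we have not optimized it.

For nonidentical loads the loss can be substantial, even under the assumptions of [1]. The following adapts a standard example for myopic policies [12]. Take $m=1$ and two unit-capacity loads with $\psi=\gamma=\rho=0$. Let the first have $\beta=1-\varepsilon$ and belief one, and the second have $\beta=\varepsilon$ and belief $1-\varepsilon$. Each index equals the belief. As $\varepsilon\to0$, the index policy earns $1$, while the opposite order earns $1+\alpha$.

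## VI. CONCLUDING REMARKS

No policy improves on the index policy of [1] for identical loads. Under (3), ranking by belief remains optimal up to $\gamma-\psi=\beta$. For $\gamma<1$, no weaker condition suffices at all time scales. For slowly decaying loads that never recover, the boundary can be exceeded only by an exponentially small margin.

We have not determined the exact boundary for a fixed load that recovers, nor treated loads whose steady state availability is raised by dispatch. The largest relative loss possible for identical loads also remains open.

## REFERENCES

[1] J. A. Taylor and J. L. Mathieu, "Index policies for demand response under uncertainty," in *52nd IEEE Conference on Decision and Control*, Florence, Italy, 2013.

[2] P. Whittle, "Restless bandits: activity allocation in a changing world," *Journal of Applied Probability*, vol. 25A, pp. 287–298, 1988.

[3] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Transactions on Information Theory*, vol. 55, no. 9, 2009.

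[4] S. H. A. Ahmad and M. Liu, "Multi-channel opportunistic access: a case of restless bandits with multiple plays," arXiv:0910.1954, 2009.

[5] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Transactions on Information Theory*, vol. 56, no. 11, pp. 5547–5567, 2010.

[6] K. Liu, R. Weber, and C. Zhang, "Low-complexity algorithm for restless bandits with imperfect observations," arXiv:2108.03812, 2021.

[7] F. Iannello, O. Simeone, and U. Spagnolini, "On the optimal scheduling of independent, symmetric and time-sensitive tasks," arXiv:1112.1229, 2011.

[8] P. Blasco and D. Gündüz, "Multi-access communications with energy harvesting: a multi-armed bandit model and the optimality of the myopic policy," arXiv:1501.00329, 2015.

[9] A. Mate, J. A. Killian, H. Xu, A. Perrault, and M. Tambe, "Collapsing bandits and their application to public health interventions," arXiv:2007.04432, 2020.

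[10] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *Journal of Applied Probability*, vol. 27, no. 3, pp. 637–648, 1990.

[11] A. Ghosh, D. Nagaraj, M. Jain, and M. Tambe, "Indexability is not enough for Whittle: improved, near-optimal algorithms for restless bandits," arXiv:2211.00112, 2022.

[12] C. W. Chan and V. F. Farias, "Stochastic depletion problems: effective myopic policies for a class of dynamic optimization problems," arXiv:0801.3695, 2008.
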